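# Streaming constrained logistic regression with online standardized data: slowly decreasing step-sizes and the critical mixing rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lalloué, Monnez and Albuisson proved the almost sure convergence of a projected stochastic gradient process for logistic regression with online standardized data. They assumed independent observations, moments of order 4 and two summability conditions on the step-size. We study the same process. For independent observations with finite variance, we prove that the averaged process converges for every non-increasing step-size that tends to zero and has an infinite sum. We also obtain the exact step-size condition for the non-averaged process. We then consider strongly mixing streams with moments of order $q\ge2$, step-sizes of order $n^{-\alpha}$ and constraint sets containing the origin. We show that the critical decay exponent of the mixing coefficients is

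$$\max\left\{\frac{1-\alpha}{2+\alpha},\ \frac{1-2\alpha}{2+2\alpha-2/q}\right\}.$$

Above it, the averaged process converges almost surely. Below it, the averaged process can be almost surely unbounded. For $\alpha>1/4$, finite variance is enough and the boundary is given exactly by the convergence of a series.

**KEYWORDS**

Averaging; Data stream; Logistic regression; Online standardization; Stochastic gradient; Strong mixing

## 1. Introduction

### 1.1. Background

When a regression model is fitted to a data stream, the explanatory variables cannot be standardized in advance, since their means and variances are still being learned. Duarte, Monnez and Albuisson [5] used running estimates of these quantities in linear regression. Lalloué, Monnez and Albuisson [12] carried the method over to binary logistic regression, with a projection on a convex set and an averaging of the iterates [19].

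The main theorem of [12] (Theorem 2.1 there) states that the process and its average converge almost surely to the parameter of the model. The observations are i.i.d., the covariates have moments of order 4 and no affine relation, and the step-size satisfies

$$\sum a_n=\infty,\qquad \sum\frac{a_n}{\sqrt n}<\infty,\qquad \sum a_n^2<\infty.\tag{1}$$

Two practical aims of [12] are to keep the step-size from decreasing too fast and to prevent explosions. This raises two questions. How slowly may the step-size decrease? How much dependence can the stream carry before the averaged process explodes? We answer both for the unmodified process.

Subsection 1.2 sets out the problem and Subsection 1.3 reviews the closest results. The theorems are stated in Subsection 2.1 and discussed in Subsection 2.2. Section 3 applies them to the step-sizes of [12], and Section 4 concludes. Convergence is proved in Appendix A and sharpness in Appendix B.

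### 1.2. Formulation of the problem

A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $t_+=\max(t,0)$. We write $a_n\asymp a'_n$ when the ratio stays between two positive constants, and a.s. for almost surely.

Let $R=(R^{(1)}\ \dots\ R^{(p)}\ 1)'$ be the vector of covariates and $S\in\{0,1\}$ the response. Let $\sigma_i$ be the standard deviation of $R^{(i)}$, and put

$$m=(E[R^{(1)}]\ \dots\ E[R^{(p)}]\ 0)',\qquad \Gamma=\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_p,1),\qquad Z=\Gamma(R-m).$$

The last component of $Z$ is 1, so $\|Z\|\ge1$. With $h(u)=e^u/(1+e^u)$, the loss and the cost are

$$\ell(u,s)=\ln(1+e^u)-su,\qquad F(x)=E[\ell(Z'x,S)].\tag{2}$$

The loss is non-negative, convex and 1-Lipschitz in $u$, and $\ell(0,s)=\ln2$.

Let $K\subset\mathbb R^{p+1}$ be a non-empty closed convex set, bounded or not. The target is the minimizer $\theta$ of $F$ on $K$. We do not require the logistic model $E[S\mid Z]=h(Z'\theta)$ to hold.

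The stream is a stationary sequence $((R_j,S_j),j\in\mathbb Z)$ with the marginal law of $(R,S)$, observed for $j\ge1$. Its strong mixing coefficients are

$$\chi(n)=\sup|P(A\cap B)-P(A)P(B)|,\qquad n\ge1,\tag{3}$$

where $A$ ranges over the events determined by the indices $j\le0$ and $B$ over those determined by the indices $j\ge n$. We set $\chi(0)=1/4$, so that $\chi$ is non-increasing.

### 1.3. Comparison with other results

**A.** For martingale noise with moments of order $q$, Nguyen, Nguyen, Nguyen and Maguluri [17] prove the a.s. convergence of stochastic approximation with non-increasing step-sizes such that $\sum a_n=\infty$ and $\sum a_n^q<\infty$. They give a martingale counterexample at $a_n\asymp n^{-1/q}$ and leave the i.i.d. case at this exponent open. Lauand and Meyn [14] allow every exponent in $(0,1)$ for Markov noise, under conditions that provide moments of all orders. These almost sure results concern the non-averaged iterates. For the present process, Theorem 2.1(b) reaches the exponent $1/q$, while Theorems 2.1(a) and 2.2 apply in ranges where the iterates themselves can diverge.

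**B.** Arbitrarily slow step-sizes are treated by Bianchi and Rios-Zertuche [4], in the line of Benaïm and Schreiber [2]. They describe step-weighted occupation measures on the event that the iterates are bounded. Bach [1] gives non-asymptotic bounds for averaged logistic regression with independent bounded covariates. In our setting the iterates can be unbounded, and the main task is to measure the contribution of their excursions to the average.

**C.** For dependent data, Duchi et al. [6] study averaged mirror descent on a compact set, and Györfi and Walk [8] study averaged linear recursions with a constant step-size. Godichon-Baggioni, Werge and Wintenberger [7] give non-asymptotic bounds for dependent streams. Laruelle and Pagès [13] prove convergence of the iterates when empirical means converge fast enough relative to the step-size. To our knowledge, the critical mixing rate for averaged logistic regression was not known, even with exactly standardized data.

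**D.** Several ingredients of the proofs are classical. Grouping steps according to the sum of their step-sizes goes back to Kushner and Clark [11]. We use Lindley's queue recursion [15], the moment bound of Kiefer and Wolfowitz [10], a counting condition in the style of Jamison, Orey and Pruitt [9], and Meshalkin's matching [16]. The square-root growth of the norm of the iterates is the mechanism of Novikoff's perceptron bound [18]. Series of the form (9) below appear in Berbee's study of rates in the strong law [3].

## 2. Approach: The stochastic gradient process and its range of convergence

### 2.1. Definition and convergence

The process is that of [12]. Step $n$ uses $m_n$ new observations, whose indices form the set $I_n$. The sequences $(m_n)$ and $(a_n)$ are deterministic.

Let $\widehat R_{n-1}$ and $\widehat\Gamma_{n-1}$ be the empirical versions of $m$ and $\Gamma$ computed from the earlier steps. Arbitrary fixed values are used as long as they are undefined. A categorical variable may be left unscaled by setting both $\sigma_i$ and its estimate to 1. For $j\in I_n$, put $\widetilde Z_j=\widehat\Gamma_{n-1}(R_j-\widehat R_{n-1})$. With $\Pi$ the projection on $K$ and $X_1$ a fixed point of $K$,

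$$X_{n+1}=\Pi\Big(X_n-\frac{a_n}{m_n}\sum_{j\in I_n}\widetilde Z_j\big(h(\widetilde Z_j'X_n)-S_j\big)\Big),\qquad \overline X_n=\frac1n\sum_{i=1}^nX_i.\tag{4}$$

For the averaged process we establish the following property, which implies $\overline X_n\to\theta$ a.s.:

$$\frac1n\sum_{i=1}^n\|X_i-\theta\|\longrightarrow0\quad\text{a.s.}\tag{5}$$

The basic conditions are:

(C1) The covariates have finite non-zero variances, and $F$ has a unique minimizer $\theta$ on $K$.

(C2) $a_n>0$, $a_n\to0$ and $\sum a_n=\infty$.

**Theorem 2.1.** *Let the stream be i.i.d. and let C1 and C2 hold. The batch sizes are arbitrary.*

*(a) If $\sum|a_{n+1}-a_n|<\infty$, in particular if $(a_n)$ is non-increasing, then (5) holds.*

*(b) Let $q\ge2$ and $E\|R\|^q<\infty$. Then $X_n\to\theta$ a.s., provided that*

$$\sup_{t>0}\ t^q\sum_{n:\ a_n/m_n>t}m_n<\infty.\tag{6}$$

*(c) Suppose that (6) fails and that $0$ is an interior point of $K$. Then there is a law satisfying C1, $E\|R\|^q<\infty$ and the logistic model with $\theta=0$, for which $P(X_n\to\theta)=0$.*

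For dependent streams we use the following condition.

(C3) $0\in K$, the batch size is constant, $(a_n)$ is non-increasing, and $a_n\asymp n^{-\alpha}$ with $0<\alpha<1$.

The origin belongs to $K$ in the unconstrained case and under LASSO, ridge or non-negativity constraints. Define

$$b_1=\frac{1-\alpha}{2+\alpha},\qquad b_2=\frac{1-2\alpha}{2+2\alpha-2/q},\qquad b^*=\max(b_1,b_2).\tag{7}$$

For $q\ge2$ we have $b^*<1$, and

$$b_2<b_1\iff\alpha>\frac2{3q+2}.\tag{8}$$

**Theorem 2.2.** *Let the stream be stationary, let C1 and C3 hold, and let $E\|R\|^q<\infty$ for some $q\ge2$. Suppose that*

$$\sum_{n\ge1}n^{b-1}\chi(n)<\infty\tag{9}$$

*for some $b$ with $b\ge b_1$ and $b>b_2$. Then (5) holds.*

**Theorem 2.3.** *Take $p=2$, $K=\mathbb R^3$, $m_n=1$ and any step-size allowed by C3. Each statement below holds for some stationary stream that satisfies C1 and whose marginal law follows the logistic model with $\theta=0$.*

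*(a) Given a non-increasing $\varphi\ge0$ with $\sum n^{b_1-1}\varphi(n)=\infty$: the covariates are bounded, $\chi(n)\le\varphi(n)$ for all $n\ge1$, and $\limsup\|\overline X_n\|=\infty$ a.s.*

*(b) Given $q\ge2$ and $0<b<b_2$: $E\|R\|^q<\infty$, $\chi(n)=O(n^{-b})$, and $\limsup\|\overline X_n\|=\infty$ a.s.*

*(c) The covariates are bounded, $\chi(n)=O(n^{-(1-\alpha)/\alpha})$, and $\limsup\|X_n\|>0$ a.s.*

Thus a rate $\chi(n)=O(n^{-b})$ guarantees convergence of the average when $b>b^*$ and allows explosion when $b<b^*$. Under (8), which holds for every $q\ge2$ once $\alpha>1/4$, the exact condition on the mixing rate is $\sum n^{b_1-1}\chi(n)<\infty$.

### 2.2. Discussion and possible extensions

**A.** Theorem 2.1 contains the theorem of [12]. Under the hypotheses of that paper, $F$ is strictly convex and the parameter of the model lies in $K$, so C1 holds. For $q=2$, the supremum in (6) is at most $\sum a_n^2/m_n$, so (1) implies C2 and (6). The moments of order 4 and the condition $\sum a_n/\sqrt n<\infty$ can therefore be dropped. For the averaged process with a non-increasing step-size, $\sum a_n^2<\infty$ can be replaced by $a_n\to0$.

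**B.** The following heuristic, which is not used in the proofs, explains (7). At mixing rate $n^{-b}$, an atypical run of length $T$ can occur by time $n=T^{1+b}$, with covariates of size $x=T^{b/q}$. Since the loss is non-negative, one step increases $\|X_n\|^2$ by at most a multiple of $a_n+a_n^2x^2$. The run therefore moves the average by at most about

$$\frac Tn\Big(\sqrt{a_nT}+a_nx\sqrt T\Big).$$

The first term is of order 1 at $b=b_1$ and the second at $b=b_2$. Appendix B shows that both effects can occur.

**C.** The convergence proofs use the standardization only through the bound

$$\|\widetilde Z_j-Z_j\|\le\delta_n\|Z_j\|\quad(j\in I_n),\qquad \delta_n\to0\ \text{a.s.}\tag{10}$$

For (4), it holds by the ergodic theorem with $\delta_n=\|\widehat\Gamma_{n-1}\Gamma^{-1}-I\|+\|\widehat\Gamma_{n-1}(\widehat R_{n-1}-m)\|$. Any strongly consistent estimators of $m$ and $\Gamma$ may be used instead, however slowly they converge.

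**D.** The sharpness statements concern the worst case over a class of streams. We do not decide the boundary case $b=b_2>b_1$. Unlike the proof in [12], ours uses the Lipschitz property of the loss and does not cover linear regression.

## 3. Application

The experiments of [12] use a constant batch size and the step-sizes $c/(c'+n)^\alpha$ and $c/(c'+\lfloor n/\tau\rfloor)^\alpha$, with $\alpha=2/3$. Both are non-increasing and of order $n^{-\alpha}$.

### 3.1. Independent observations

Condition (1) restricts these step-sizes to $1/2<\alpha\le1$. By Theorem 2.1(a), the averaged process converges for all $0<\alpha\le1$ under finite variance, and also for step-sizes as slow as $1/\ln(n+1)$.

For a constant batch size and a non-increasing step-size, (6) is equivalent to $a_n=O(n^{-1/q})$. Under the moments of order 4 assumed in [12], the exact range for the non-averaged process is therefore $1/4\le\alpha\le1$.

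### 3.2. Dependent observations

Table 1 lists some values of $b^*$. Its last column gives the exponent of Theorem 2.3(c), at which the non-averaged process can already fail with bounded covariates.

**Table 1.** Critical mixing exponents of the averaged process.

| $\alpha$ | Finite variance | Moments of order 4 | Bounded covariates | Failure of $(X_n)$ |
|---|---|---|---|---|
| 2/3 | 1/8 | 1/8 | 1/8 | 1/2 |
| 1/2 | 1/5 | 1/5 | 1/5 | 1 |
| 1/4 | 1/3 | 1/3 | 1/3 | 3 |
| 1/10 | 2/3 | 8/17 | 3/7 | 9 |

For $\alpha=2/3$ and $0\in K$, condition C1 and $\sum n^{-7/8}\chi(n)<\infty$ give convergence of the average. At the rate $n^{-1/8}$, online standardization does not prevent its explosion, even with bounded covariates.

## 4. Conclusion

On independent data, the averaged process of [12] converges under finite variance, which is already needed to define the standardization, for every non-increasing vanishing step-size with an infinite sum. It also tolerates dependence under which the non-averaged process can fail. This tolerance ends at the exponent $b^*$, below which rare long runs can make the average unbounded.

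## References

[1] F. Bach, *Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression*, Journal of Machine Learning Research 15 (2014), pp. 595–627.

[2] M. Benaïm and S.J. Schreiber, *Ergodic properties of weak asymptotic pseudotrajectories for semiflows*, Journal of Dynamics and Differential Equations 12 (2000), pp. 579–598.

[3] H. Berbee, *Convergence rates in the strong law for bounded mixing sequences*, Probability Theory and Related Fields 74 (1987), pp. 255–270.

[4] P. Bianchi and R. Rios-Zertuche, *A closed-measure approach to stochastic approximation*, arXiv:2112.05482.

[5] K. Duarte, J.M. Monnez, and E. Albuisson, *Sequential linear regression with online standardized data*, PLOS ONE 13 (2018), e0191186.

[6] J.C. Duchi, A. Agarwal, M. Johansson, and M.I. Jordan, *Ergodic mirror descent*, SIAM Journal on Optimization 22 (2012), pp. 1549–1578.

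[7] A. Godichon-Baggioni, N. Werge, and O. Wintenberger, *Learning from time-dependent streaming data with online stochastic algorithms*, arXiv:2205.12549.

[8] L. Györfi and H. Walk, *On the averaged stochastic approximation for linear regression*, SIAM Journal on Control and Optimization 34 (1996), pp. 31–61.

[9] B. Jamison, S. Orey, and W. Pruitt, *Convergence of weighted averages of independent random variables*, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 4 (1965), pp. 40–44.

[10] J. Kiefer and J. Wolfowitz, *On the characteristics of the general queueing process, with applications to random walk*, Annals of Mathematical Statistics 27 (1956), pp. 147–161.

[11] H.J. Kushner and D.S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[12] B. Lalloué, J.M. Monnez, and E. Albuisson, *Streaming constrained binary logistic regression with online standardized data*, hal-02156324 (2020).

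[13] S. Laruelle and G. Pagès, *Stochastic approximation with averaging innovation applied to finance*, arXiv:1007.3578.

[14] C.K. Lauand and S. Meyn, *Revisiting step-size assumptions in stochastic approximation*, arXiv:2405.17834.

[15] D.V. Lindley, *The theory of queues with a single server*, Proceedings of the Cambridge Philosophical Society 48 (1952), pp. 277–289.

[16] L.D. Meshalkin, *A case of isomorphism of Bernoulli schemes*, Doklady Akademii Nauk SSSR 128 (1959), pp. 41–44.

[17] H.H. Nguyen, Q. Nguyen, A.D. Nguyen, and S.T. Maguluri, *Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size*, arXiv:2602.10580.

[18] A.B.J. Novikoff, *On convergence proofs on perceptrons*, Proceedings of the Symposium on the Mathematical Theory of Automata 12 (1962), pp. 615–622.

[19] B.T. Polyak and A.B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM Journal on Control and Optimization 30 (1992), pp. 838–855.

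## Appendix A. Proofs of the convergence theorems

The letter $C$ denotes a deterministic constant that may change from line to line. "For large $n$" means a.s. beyond a random finite rank. A non-negative sequence is called *negligible* if its Cesàro means tend to 0.

Besides textbook ergodic theorems and martingale inequalities, we use one published result.

**Lemma A.1** ([10]). *If $\xi_1,\xi_2,\dots$ are i.i.d. with $E\xi_1<0$ and $E\xi_1^2<\infty$, then $\sup_{t\ge0}\sum_{i=1}^t\xi_i$ has a finite expectation.*

Put $g=E\|Z\|$ and

$$G_n=\frac1{m_n}\sum_{j\in I_n}\|Z_j\|,\qquad f_n(x)=\frac1{m_n}\sum_{j\in I_n}\ell(\widetilde Z_j'x,S_j),\qquad f_n^0(x)=\frac1{m_n}\sum_{j\in I_n}\ell(Z_j'x,S_j).$$

The function $f_n^0$ is $G_n$-Lipschitz. By (10), $|f_n(x)-f_n^0(x)|\le\delta_nG_n\|x\|$, and $f_n$ is $2G_n$-Lipschitz for large $n$. We have $X_{n+1}=\Pi(X_n-a_n\nabla f_n(X_n))$, where $f_n$ is convex and $\Pi$ is non-expansive. Hence, for large $n$ and all $x\in K$,

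$$\|X_{n+1}-X_n\|\le2a_nG_n,\tag{A1}$$

$$\|X_{n+1}-x\|^2\le\|X_n-x\|^2-2a_n\big(f_n(X_n)-f_n(x)\big)+4a_n^2G_n^2.\tag{A2}$$

The next lemma compares the process with a queue whose input is a fixed function of the observations. It uses no independence.

**Lemma A.2.** *Assume C1 and (10). Fix $\varepsilon>0$ and put $D_n=\|X_n-\theta\|$ and $U_n=(D_n-2\varepsilon)_+$. There are constants $\kappa,\tau>0$ and a function $\psi$ with values in a finite-dimensional Euclidean space, satisfying $E\psi(Z,S)=0$ and $\|\psi(Z,S)\|\le C\|Z\|$, with the following property. Let $\Psi_n=m_n^{-1}\sum_{j\in I_n}\psi(Z_j,S_j)$. For large $k$ and every $l>k$ such that $A=\sum_{n=k}^{l-1}a_n\le\tau$,*

$$U_l\le\Big(U_k-\kappa A+\Big\|\sum_{n=k}^{l-1}a_n\Psi_n\Big\|\Big)_+.\tag{A3}$$

*Proof.* Let $K_\varepsilon=\{y\in K:\|y-\theta\|=\varepsilon\}$. If this set is empty, convexity of $K$ gives $U_n=0$ for all $n$. Otherwise $c=\min_{K_\varepsilon}F-F(\theta)$ is positive. Put

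$$\kappa=\frac c{8\varepsilon},\qquad\tau=\min\Big(\frac\varepsilon{4g},\frac c{64g^2}\Big).$$

Take a finite $c/(16g)$-net $\mathcal Y\subset K_\varepsilon$. Let $\psi^0(z,s)$ be the vector with components

$$\frac{\|z\|-g}g\qquad\text{and}\qquad\frac2c\big(\ell(z'y,s)-\ell(z'\theta,s)-F(y)+F(\theta)\big),\quad y\in\mathcal Y,$$

and let $\psi=(4g+\kappa)\psi^0$.

Take $k$ so large that $\delta_n\le1$ and $\delta_n(2\|\theta\|+\varepsilon)\le c/(16g)$ for $n\ge k$. All sums below run over $k\le n<l$. Put $B=\|\sum a_n\Psi_n\|/(4g+\kappa)$ and $\Lambda=2\sum a_nG_n$. By (A1) and the first component of $\psi^0$,

$$\|X_l-X_k\|\le\Lambda\le2g(A+B).$$

If $B>A$, then $U_l\le U_k+4gB\le U_k-\kappa A+(4g+\kappa)B$, which gives (A3).

Suppose now that $B\le A$, so that $\Lambda\le4gA\le\varepsilon$. If $D_k<\varepsilon$, then $U_l=0$. It remains to treat $D_k\ge\varepsilon$.

For $y\in\mathcal Y$, the other components of $\psi^0$ give

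$$\sum a_n\big(f_n^0(y)-f_n^0(\theta)\big)\ge cA-cB/2\ge cA/2.$$

Since $\sum a_nG_n\le2gA$, passing from $\mathcal Y$ to $K_\varepsilon$ costs at most $cA/8$, and so does replacing $f_n^0$ by $f_n$. The convex function $\Phi(x)=\sum a_n(f_n(x)-f_n(\theta))$ is thus at least $cA/4$ on $K_\varepsilon$, and it vanishes at $\theta$. Therefore $\Phi(X_k)\ge D_kcA/(4\varepsilon)$.

Sum (A2) with $x=\theta$, using $f_n(X_n)\ge f_n(X_k)-2G_n\sum_{k\le t<n}2a_tG_t$. This yields $D_l^2\le D_k^2-2\Phi(X_k)+\Lambda^2$. Consequently

$$D_l\le D_k+\frac{D_l^2-D_k^2}{2D_k}\le D_k-\frac{cA}{4\varepsilon}+\frac{8g^2A^2}\varepsilon\le D_k-\kappa A,$$

and (A3) follows. □

**Blocks of fixed length.** The following notation serves for Theorems 2.1(a) and 2.2. In both, $\sum|a_{n+1}-a_n|<\infty$. For an integer $L$, let $J_k=\{(k-1)L+1,\dots,kL\}$. Let $X_{[k]}$ and $u_k$ be the values of $X_n$ and $U_n$ at the first index of $J_k$. Put

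$$A_k=\sum_{n\in J_k}a_n,\qquad e_k=\Big\|\frac1L\sum_{n\in J_k}\Psi_n\Big\|,\qquad v_k=\sum_{n\in J_k}|a_{n+1}-a_n|,\qquad r_k=v_k\sum_{n\in J_k}\|\Psi_n\|.$$

We have $|a_n-A_k/L|\le v_k$ on $J_k$, $A_k\to0$ and $\sum Er_k<\infty$. By Lemma A.2, for large $k$,

$$u_{k+1}\le\big(u_k+A_k(e_k-\kappa)+r_k\big)_+,\qquad\text{with }\sum r_k<\infty\ \text{a.s.}\tag{A4}$$

The Cesàro means of $(G_n)$ tend a.s. to $g$. This follows from Kolmogorov's strong law for independent variables with bounded variances in Theorem 2.1, and from the ergodic theorem in Theorem 2.2. By (A1) and $a_n\to0$,

$$d_k=\max_{n\in J_k}\|X_n-X_{[k]}\|\quad\text{is a.s. negligible.}\tag{A5}$$

### Proof of Theorem 2.1(a) and (b)

**Part 1. A dominating queue.** Fix $\varepsilon>0$. Let $\sigma^2=E\|\psi(Z,S)\|^2$ and choose $L$ with $2\sigma/\sqrt L<\kappa/2$. Define

$$W_1=0,\qquad W_{k+1}=(W_k+e_k-\kappa/2)_+.$$

By Doob's inequality for reversed martingales, $\Psi^*=\sup_{t\ge1}\|t^{-1}\sum_{j=1}^t\psi(Z_j,S_j)\|$ is square integrable. Whatever the batch sizes,

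$$P(e_k>t)\le Q(t)=\min\Big\{1,\ \frac{\sigma^2}{Lt^2},\ L\,P(\Psi^*>t)\Big\},\qquad t>0.$$

The function $Q$ is the survival function of a square integrable law with mean at most $2\sigma/\sqrt L$.

The $e_k$ are independent. On an enlarged probability space, the quantile transformation therefore gives i.i.d. variables $(e_k^*,k\in\mathbb Z)$ with this law and with $e_k\le e_k^*$ for $k\ge1$. Then

$$W_k\le\sup_{t\ge0}\sum_{i=k-t}^{k-1}(e_i^*-\kappa/2).$$

The right-hand side is stationary in $k$, and it is integrable by Lemma A.1. Thus

$$\sup_kEW_k<\infty,\qquad\limsup_n\frac1n\sum_{k\le n}W_k<\infty\ \text{a.s.}\tag{A6}$$

**Part 2. Proof of (a).** Let $s_k=(u_k-A_kW_k)_+$. Since $e_k-\kappa/2\le W_{k+1}-W_k$, inequality (A4) gives, for large $k$,

$$s_{k+1}\le\big(s_k-\kappa A_k/2+r_k^*\big)_+,\qquad r_k^*=r_k+|A_{k+1}-A_k|W_{k+1}.$$

As $|A_{k+1}-A_k|\le L(v_k+v_{k+1})$, (A6) shows that $\sum r_k^*<\infty$ a.s. Since $\sum A_k=\infty$, the sequence $(s_k)$ vanishes infinitely often. After a zero at a large rank $j$, it is bounded by $\sum_{i\ge j}r_i^*$. Hence $s_k\to0$.

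By (A6) and $A_k\to0$, the sequence $u_k\le s_k+A_kW_k$ is negligible. By (A5), so is $(U_n)$. Thus $\limsup n^{-1}\sum_{i\le n}D_i\le2\varepsilon$ a.s. Letting $\varepsilon$ tend to 0 along a sequence proves (a).

**Part 3. Proof of (b).** Put $w_j=a_n/m_n$ for $j\in I_n$. Condition (6) reads $\#\{j:w_j>t\}\le Ct^{-q}$. Summing over dyadic ranges gives, for each $r>q$,

$$\sum_{j:\ w_j\le t}w_j^r\le Ct^{r-q},\qquad\text{and in particular}\quad\sum_jw_j^r<\infty.\tag{A7}$$

Fix $\varepsilon>0$. From a rank beyond which $a_n\le\tau/2$, cut the steps into consecutive groups whose step-sizes sum to a number in $[\tau/2,\tau]$. Let $\mathcal I_k$ be the set of observation indices of the $k$th group.

Let $\xi_j$ be one component of $\psi(Z_j,S_j)$, and let $\xi_j^*=\xi_j1_{\{w_j|\xi_j|\le1\}}$. Then

$$\sum_jP(\xi_j\ne\xi_j^*)\le CE|\xi_1|^q<\infty,\qquad E\xi_j^*\to0.\tag{A8}$$

Let $\Delta_k$ be the largest modulus of the partial sums of $w_j(\xi_j^*-E\xi_j^*)$ along $\mathcal I_k$. With $r=q+1$, the inequalities of Doob and Rosenthal give

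$$E\Delta_k^{2r}\le C\Big(\sum_{j\in\mathcal I_k}w_j^2\Big)^r+C\sum_{j\in\mathcal I_k}w_j^{2r}E|\xi_j^*|^{2r}.$$

Since $\sum_{\mathcal I_k}w_j\le\tau$, the first term is at most $C\tau^r\max_{\mathcal I_k}w_j^r$, which is summable in $k$ by (A7). Applying (A7) with exponent $2r$ and $t=1/|\xi_1|$ shows that the second terms sum to at most $CE|\xi_1|^q$. Hence $\Delta_k\to0$ a.s.

Together with (A8), this shows that the largest norm of the partial sums of $a_n\Psi_n$ along the $k$th group tends a.s. to 0. It is eventually below $\min(\varepsilon,\kappa\tau/4)$. By (A3), the value of $U$ at the start of a group then decreases by at least $\kappa\tau/4$ per group until it reaches 0, where it stays. Inside the later groups, $U_n\le\varepsilon$. So $\limsup D_n\le3\varepsilon$ a.s., for every $\varepsilon>0$. □

### Proof of Theorem 2.2

Since $b^*<1$, we may decrease $b$ and assume $b<1$. By (9), $\chi(n)\to0$. The stream is therefore ergodic, and so is the sequence of its blocks of any fixed length.

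**Part 1. The process is close to $\theta$ at most times.** Fix $\varepsilon>0$. By (A4), for large $k$,

$$\kappa A_k1_{\{u_{k+1}>0\}}\le u_k-u_{k+1}+A_ke_k+r_k.$$

As $(A_k)$ is non-increasing with an infinite sum, the ergodic theorem and Abel summation give $\sum_{k\le n}A_ke_k=(Ee_1+o(1))\sum_{k\le n}A_k$. By C3, $\sum_{i\le n}a_i\le C_0na_n$. Hence $\sum_{k\le n}A_k\le C_0nA_n$, with $C_0$ independent of $L$. Summing the last display gives

$$\limsup_n\frac1n\#\{k\le n:u_{k+1}>0\}\le C_0Ee_1/\kappa.$$

By (A5), the upper density of $\{n:D_n>3\varepsilon\}$ satisfies the same bound. The mean ergodic theorem gives $Ee_1\to0$ as $L\to\infty$. Thus

$$\{n:D_n>3\varepsilon\}\ \text{has density zero a.s., for every }\varepsilon>0.\tag{A9}$$

Put $\lambda=\|\theta\|+1$. We have

$$D_n\le3\varepsilon+(\lambda+\|\theta\|)1_{\{D_n>3\varepsilon\}}+(\|X_n\|-\lambda)_+.$$

Write $y_k=\|X_{[k]}\|$. In view of (A9) and (A5), it remains to show that $(y_k-\lambda)_+$ is negligible for one value of $L$.

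**Part 2. Contribution of the good blocks.** By C1 and convexity, $F(x)\to\infty$ as $\|x\|\to\infty$ in $K$. Choose $\rho>0$ such that $F\ge4$ on the possibly empty set $\Sigma=\{y\in K:\|y\|=\rho\}$. Call the block $k\in\mathbb Z$ *good* if

$$\frac1L\sum_{n\in J_k}G_n\le2g\qquad\text{and}\qquad\frac1L\sum_{n\in J_k}f_n^0(y)\ge3\quad\text{for all }y\in\Sigma,$$

and *bad* otherwise. This property depends only on the observations of the block. By the ergodic theorem on a finite net of $\Sigma$, we can fix $L$ such that a block is bad with probability at most $1/4$.

Consider a good block of large rank, and let $\bar f=L^{-1}\sum_{J_k}f_n$. Then $\bar f\ge2$ on $\Sigma$, and $\bar f(0)=\ln2\in(0,1)$. As $0\in K$, convexity gives $\bar f(x)\ge\|x\|/\rho$ for all $x\in K$ with $\|x\|\ge\rho$. Moreover, $d_k\to0$ along the good blocks, by (A1). It follows that

$$\frac1L\sum_{n\in J_k}f_n(X_n)\ge\frac{y_k}\rho-1.$$

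This also holds when $y_k<\rho$, because $f_n\ge0$.

Sum (A2) with $x=0$ over a block, using only $f_n\ge0$ if the block is bad. With $H_k=\sum_{J_k}G_n^2$ and a constant $c>0$, we obtain for large $k$

$$y_{k+1}^2\le y_k^2-ck^{-\alpha}y_k1_{\{k\text{ good}\}}+Ck^{-\alpha}+Ck^{-2\alpha}H_k.\tag{A10}$$

Let $V_k=(y_k^2-\lambda^2)_+$ and $t_k=1_{\{y_{k+1}>\lambda\}}+k^{-\alpha}H_k$. For large $k$,

$$V_{k+1}\le V_k-ck^{-\alpha}(y_k-\lambda)_+1_{\{k\text{ good}\}}+Ck^{-\alpha}t_k.$$

If $y_{k+1}>\lambda$, this follows from (A10). Otherwise it follows from $V_{k+1}=0$ and $V_k\ge(y_k-\lambda)_+$.

The sequence $(t_k)$ is negligible, by (A9) and the ergodic theorem. Abel summation then gives $\sum_{k\le n}k^{-\alpha}t_k=o(n^{1-\alpha})$. Summing the inequality for $V$ and multiplying by $n^\alpha$ yields

$$\sum_{k\le n,\ k\text{ good}}(y_k-\lambda)_+=o(n)\quad\text{a.s.}\tag{A11}$$

**Part 3. Matching bad blocks with good blocks.** Let $\zeta_k=1$ if block $k$ is good and $\zeta_k=-1$ otherwise, so that $E\zeta_k\ge1/2$. Define

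$$N_k=\min\{t\ge0:\ \zeta_k+\zeta_{k-1}+\dots+\zeta_{k-t}\ge0\}.$$

This variable is a.s. finite by the ergodic theorem. If $k$ is good, then $N_k=0$. If $k$ is bad, the sum equals 0 at $t=N_k$, and the block $k-N_k$ is good.

The map $k\mapsto k-N_k$ is injective on the bad blocks. Indeed, if two bad blocks $k<l$ had the same image, then $\zeta_{k+1}+\dots+\zeta_l=0$, contradicting the minimality of $N_l$.

We now bound $N_k$. Put $\bar\chi(t)=t^{-1}\sum_{i=0}^{t-1}\chi(i)$. Since $b<1$, condition (9) gives

$$\sum_{s\ge0}2^{sb}\bar\chi(2^s)\le C\sum_{i\ge0}(1+i)^{b-1}\chi(i)<\infty.\tag{A12}$$

Suppose that $N_k>4t$ for some $k$ with $it<k\le(i+1)t$. The sum of the $\zeta_j$ over $(i-3)t<j\le k$ is then negative. Their sum over $(i-3)t<j\le it$ is therefore less than $t$, whereas its expectation is at least $3t/2$. Its variance is at most $Ct^2\bar\chi(t)$, because $|\operatorname{Cov}(\zeta_0,\zeta_j)|\le4\chi(j)$ and $\chi$ is non-increasing. Chebyshev's inequality gives

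$$P\Big(\max_{it<k\le(i+1)t}N_k>4t\Big)\le C\bar\chi(t).$$

Take $t=2^s$. With (A12), this bound first shows that $EN_0^b<\infty$. It also gives

$$P\Big(\max_{1\le k\le t^{1+b}}N_k>4t\Big)\le Ct^b\bar\chi(t),$$

which is summable in $s$. By the Borel–Cantelli lemma,

$$N_k\le8k^{1/(1+b)}\le k/2\quad\text{for large }k.\tag{A13}$$

**Part 4. Contribution of the bad blocks.** Let

$$M_k=\sup_{t\ge1}\Big(\frac1t\sum_{i=k-t}^{k-1}H_i\Big)^{1/2}.$$

Since $EH_0^{q/2}<\infty$, Jensen's inequality and the maximal ergodic inequality give $P(M_0>x)\le Cx^{-q}$. Thus $EM_0^r<\infty$ for every $0<r<q$.

Sum (A10) from $k-N_k$ to $k-1$ and use (A13). For large $k$,

$$y_k\le y_{k-N_k}+C\Omega_k,\qquad\Omega_k=\big(k^{-\alpha/2}+k^{-\alpha}M_k\big)\sqrt{N_k}\ 1_{\{N_k\le8k^{1/(1+b)}\}}.\tag{A14}$$

The sequence $(N_k,M_k)$ is stationary. Summing first over $k\ge(N_0/8)^{1+b}$, we find

$$\sum_{k\ge1}\frac{E\Omega_k}k\le C\,E\Big[\Big(N_0^{(1-\alpha(1+b))/2}+M_0N_0^{1/2-\alpha(1+b)}\Big)1_{\{N_0\ge1\}}\Big].$$

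The condition $b\ge b_1$ is equivalent to $(1-\alpha(1+b))/2\le b$, so the first term is integrable.

The condition $b>b_2$ is equivalent to $1/2-\alpha(1+b)<b(1-1/q)$. Choose $r\in(1,q)$ with $1/2-\alpha(1+b)\le b(1-1/r)$. By Hölder's inequality, the expectation of the second term is at most $(EM_0^r)^{1/r}(EN_0^b)^{1-1/r}<\infty$.

Hence $\sum\Omega_k/k<\infty$ a.s., and $(\Omega_k)$ is negligible by Kronecker's lemma. Finally, (A14), the injectivity in Part 3 and (A11) give

$$\sum_{k\le n}(y_k-\lambda)_+\le O(1)+2\sum_{k\le n,\ k\text{ good}}(y_k-\lambda)_++C\sum_{k\le n}\Omega_k=o(n).$$

By Part 1, this proves (5). □

## Appendix B. Proofs of sharpness

Auxiliary notation in this appendix is independent of that of Appendix A.

### Proof of Theorem 2.1(c)

Put $w_j=a_n/m_n$ for $j\in I_n$ and $\nu(t)=\#\{j:w_j>t\}$. This count is finite by C2. Since (6) fails, there is a strictly decreasing sequence $(t_k,k\ge1)$ in $(0,1)$ with $t_k^q\nu(t_k)\ge2^k$.

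Let $R^{(1)}$ be symmetric, with $P(|R^{(1)}|=1/t_k)=2^{-k}t_k^q$ and the remaining mass on $\pm1$. Let the other covariates be independent fair signs, and let $S$ be an independent fair Bernoulli variable. Then C1 and the logistic model hold with $\theta=0$, and $E\|R\|^q<\infty$. Moreover,

$$\sum_jP\big(w_j|R_j^{(1)}|>1\big)\ge\sum_k2^{-k}t_k^q\nu(t_k)=\infty.$$

By the Borel–Cantelli lemma and (10), a.s. infinitely many batches contain an index $j$ with $w_j\|\widetilde Z_j\|\ge c$, where $c=1/(2\sigma_1)$.

Let $\Delta_n$ be the vector subtracted from $X_n$ in (4). Changing $S_j$ changes $\Delta_n$ by $\pm w_j\widetilde Z_j$. For each of these batches, conditionally on all the covariates and on the earlier responses, $\|\Delta_n\|\ge c/2$ thus has probability at least $1/2$. By Lévy's conditional Borel–Cantelli lemma, this occurs infinitely often a.s.

If $X_n$ tended to the interior point 0, the projection would eventually be inactive, and $\Delta_n=X_n-X_{n+1}$ would tend to 0. This has probability zero. □

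### Proof of Theorem 2.3

**Part 1. Construction of the stream.** Let $T_k=2^k$. Suppose we are given, for $k\ge k_0\ge1$, numbers $\pi_k\in[0,1]$ and $x_k\ge1$ and integers $n_k$ such that

$$\sum_k\pi_kx_k^q<\infty,\qquad\sum_k\frac{n_k\pi_k}{T_k}=\infty,\qquad n_k^\alpha\le T_k\le n_k,\qquad x_k^2\le T_k.\tag{B1}$$

They are chosen in Part 5, with $q=2$ in cases (a) and (c). Put

$$\gamma_k=\Big(\frac{n_k^\alpha+x_k^2}{T_k}\Big)^{1/2},\qquad\text{so that}\quad n_k^{-(1-\alpha)/2}\le\gamma_k\le\sqrt2.\tag{B2}$$

Independently for each $i\in\mathbb Z$ and $k\ge k_0$, start a *run of type $k$*, covering $[i,i+T_k)$, with probability $\pi_k/T_k$. At every $i$, also start a run of type 0 and length 1, with $\gamma_0=x_0=1$. Each run carries two independent fair signs $\eta$ and $\eta^*$.

Since $\sum\pi_k<\infty$, each time $j$ is covered by finitely many runs. It is *governed* by the one of largest type, or by the earliest of these in case of a tie.

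Independently of the runs, let $\varepsilon_j\in\{-1,1\}$ and $\omega_j\in\{0,1\}$ be independent and uniform. If $j$ is governed by a run of type $k$ with signs $\eta,\eta^*$, set

$$R_j^{(1)}=\gamma_k\omega_j\varepsilon_j,\qquad R_j^{(2)}=x_k\eta^*,\qquad S_j=\frac{1+\eta\varepsilon_j}2.$$

This stream is stationary. The covariates are centered, uncorrelated and non-degenerate, and $S_j$ is a fair Bernoulli variable independent of $R_j$. The first covariate is bounded, and $E|R^{(2)}|^q\le1+\sum\pi_kx_k^q$. Thus C1 and the logistic model hold with $\theta=0$.

Deleting the runs started at times $i\le0$ makes the observations of index at least $n\ge1$ independent of the original observations of index at most 0. This deletion changes them only if one of the deleted runs covers $n$. Hence

$$\chi(n)\le\sum_{k:\ T_k>n}\pi_k.\tag{B3}$$

In particular the stream is ergodic, and the empirical means and variances converge.

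**Part 2. Long runs occur early.** Let $\mathcal E_k$ be the event that a run of type $k$ starts in $[n_k,2n_k)$. These events are independent, and their probabilities have an infinite sum by (B1). So infinitely many occur a.s.

On $\mathcal E_k$, call the first such run *selected* if it meets no other run of type at least $k$. A selected run lies in $[n_k,3n_k)$ and governs all its times.

Given $k_1$, condition on the first $k\ge k_1$ for which $\mathcal E_k$ occurs, and on the starting time of that first run. Every other potential run of type $l\ge k$ then has at most its original probability. The conditional probability that one of them meets our run is at most

$$\sum_{l\ge k}(T_k+T_l)\frac{\pi_l}{T_l}\le2\sum_{l\ge k_1}\pi_l.$$

This tends to 0 as $k_1\to\infty$. Hence there are a.s. infinitely many selected runs.

**Part 3. One coordinate is almost monotone along a selected run.** Given the runs, the $R_j^{(1)}$ are independent, centered and bounded. By Hoeffding's inequality, their empirical mean is a.s. $O(\sqrt{\ln n/n})$. Along a selected run of type $k$ it is therefore $o(\gamma_k)$, by (B2). Uniformly along that run, as $k\to\infty$,

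$$\widetilde Z_n^{(1)}=\frac{\gamma_k}{\sigma_1}\big(\omega_n\varepsilon_n+o(1)\big),\qquad\widetilde Z_n^{(2)}=\frac{x_k}{\sigma_2}\big(\eta^*+o(1)\big),\qquad a_n\asymp n_k^{-\alpha}.\tag{B4}$$

Put $t_n=\eta X_n^{(1)}$. The residual $S_n-h(\widetilde Z_n'X_n)$ has sign $\eta\varepsilon_n$ and modulus $\rho_n=h\big(-(2S_n-1)\widetilde Z_n'X_n\big)$. Therefore

$$t_{n+1}-t_n=\frac{a_n\gamma_k}{\sigma_1}\big(\omega_n\rho_n+o(1)\big).\tag{B5}$$

For a small constant $c_0>0$, chosen below, let

$$M_k=c_0n_k^{-\alpha}T_k\gamma_k,\qquad\text{so that}\quad\gamma_kM_k=c_0\big(1+n_k^{-\alpha}x_k^2\big)\quad\text{and}\quad M_k\ge c_0.\tag{B6}$$

By (B5), the negative increments of $t_n$ along the whole run have total size $o(M_k)$.

**Part 4. This coordinate becomes large.** Let $\mathcal F_n$ be generated by all the runs, their signs, and $(\varepsilon_j,\omega_j)$ for $j\le n$. Put

$$\xi_n=\widetilde Z_n^{(2)}X_n^{(2)}+X_n^{(3)}.$$

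The sequence $(\widetilde Z_n^{(2)})$ depends only on the runs and their signs, so $\xi_{n+1}$ is $\mathcal F_n$-measurable. Call the pair $(n,n+1)$ *successful* if

$$|\xi_{n+1}|\ge\frac{a_n}2\big|\widetilde Z_n^{(2)}\widetilde Z_{n+1}^{(2)}+1\big|,\qquad\omega_{n+1}=1,\qquad(2S_{n+1}-1)\xi_{n+1}\le0.$$

When $\omega_n=0$, changing $\varepsilon_n$ changes $S_n$ and leaves the covariates unchanged. It changes $X_{n+1}$ by $\pm a_n\widetilde Z_n$, hence $\xi_{n+1}$ by $\pm a_n(\widetilde Z_n^{(2)}\widetilde Z_{n+1}^{(2)}+1)$. The first requirement thus has probability at least $1/4$ given $\mathcal F_{n-1}$. The other two jointly have probability at least $1/4$ given $\mathcal F_n$. So a pair is successful with probability at least $1/16$ given $\mathcal F_{n-1}$.

In a selected run, take three consecutive intervals of length $\lfloor T_k/3\rfloor$, and cut the middle one into disjoint pairs. Apply the Azuma–Hoeffding inequality and the Borel–Cantelli lemma conditionally on the runs. They show that, for large $k$, at least $T_k/200$ of these pairs are successful.

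Suppose that $|t_n|\le2M_k$ throughout the middle interval and at the index that follows it. At a successful pair, (B4) and (B6) give

$$|\xi_{n+1}|\ge c_1n_k^{-\alpha}x_k^2,\qquad\big|\widetilde Z_{n+1}^{(1)}X_{n+1}^{(1)}\big|\le\frac{4c_0}{\sigma_1}\big(1+n_k^{-\alpha}x_k^2\big),$$

where $c_1>0$ does not depend on $c_0$. If $4c_0/\sigma_1\le\min(1,c_1)$, then $(2S_{n+1}-1)\widetilde Z_{n+1}'X_{n+1}\le1$, and so $\rho_{n+1}\ge h(-1)$.

By (B5), the increase of $t_n$ across the middle interval is then at least

$$c_2n_k^{-\alpha}T_k\gamma_k-o(M_k)=\big(c_2/c_0-o(1)\big)M_k,$$

where $c_2>0$ does not depend on $c_0$. Choosing also $c_0\le c_2/5$ makes this larger than $4M_k$, a contradiction.

Hence, for every selected run of large type, $|t_n|>2M_k$ at one of these indices. In particular,

$$\limsup\|X_n\|\ge2c_0\quad\text{a.s.}\tag{B7}$$

If $t_n>2M_k$ there, Part 3 gives $t\ge M_k$ on the whole last interval. If $t_n<-2M_k$, it gives $t\le-M_k$ on the whole first interval. In both cases there are integers $n_k-1\le u<v\le3n_k$ with

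$$\|v\overline X_v-u\overline X_u\|\ge M_k\lfloor T_k/3\rfloor.$$

One of $\|\overline X_u\|$ and $\|\overline X_v\|$ is then at least $M_kT_k/(24n_k)$. Consequently $\limsup\|\overline X_n\|=\infty$ a.s. whenever

$$\Theta_k=\frac{M_kT_k}{c_0n_k}=\frac{T_k^{3/2}}{n_k^{1+\alpha}}\big(n_k^\alpha+x_k^2\big)^{1/2}\longrightarrow\infty.\tag{B8}$$

**Part 5. Choice of the parameters.** In each case, $k_0$ is taken large enough for the inequalities in (B1) to hold.

*(a)* Write $b=b_1$. By monotonicity, $\sum_kT_k^b\varphi(T_k)=\infty$. Replacing $\varphi(n)$ by $\min(\varphi(n),n^{-b})$ preserves this divergence, so we assume $\varphi(n)\le n^{-b}$. Put

$$\pi_k=\varphi(T_k)-\varphi(T_{k+1}),\qquad s_k=T_k^b\pi_k\le1,\qquad d_k=1+s_1+\dots+s_k\le k+1.$$

Since $\varphi(T_k)=\sum_{l\ge k}\pi_l$, exchanging the order of summation shows that $\sum s_k=\infty$. Thus $d_k\to\infty$, and $\sum s_k/d_k=\infty$ by the Abel–Dini theorem.

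Take $x_k=1$ and $n_k=\lceil T_k^{1+b}/d_k\rceil$. Then $n_k\pi_k/T_k\ge s_k/d_k$ and $\alpha(1+b)<1$, so (B1) holds. The covariates are bounded, and (B3) gives $\chi\le\varphi$. As $(1+b)(1+\alpha/2)=3/2$,

$$\Theta_k\ge T_k^{3/2}n_k^{-1-\alpha/2}\sim d_k^{1+\alpha/2}\to\infty.$$

*(b)* Here $\alpha<1/2$ and $b<1$. Since $b<b_2$, we can choose $r>q$ such that

$$\beta=\frac12-\alpha-b\Big(1+\alpha-\frac1r\Big)>0.$$

Take $\pi_k=T_k^{-b}$, $x_k=T_k^{b/r}$ and $n_k=\lceil T_k^{1+b}\rceil$. Then (B1) holds, and (B3) gives $\chi(n)=O(n^{-b})$. Moreover,

$$\Theta_k\ge T_k^{3/2}n_k^{-1-\alpha}x_k\sim T_k^\beta\to\infty.$$

*(c)* Take $\pi_k=T_k^{-(1-\alpha)/\alpha}$, $x_k=1$ and $n_k=\lfloor T_k^{1/\alpha}\rfloor$. Then (B1) holds, the covariates are bounded, and (B3) gives the stated mixing rate. The conclusion is (B7). □
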